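\documentclass{article}
\usepackage[colorlinks,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\KL}{\mathop{\mathrm{KL}}\nolimits}
\newcommand{\Ent}{\mathop{\mathrm{Ent}}\nolimits}
\newcommand{\Law}{\mathop{\mathrm{Law}}\nolimits}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A classification of the divergences whose gradient flows\\ can be simulated with particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
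We ask which divergences from a target $\pi$ on $\R^d$ can be minimised by running their Wasserstein gradient flow with particles. Known answers are confined to $f$-divergences and Bregman divergences; we make no assumption on the form of the divergence. For $d\ge2$ we show that, if the right-hand side of the gradient flow equation is weakly H\"older continuous in the measure, then the divergence is a multiple of the Kullback--Leibler (KL) divergence plus a functional which is finite and continuous on empirical measures. It follows that KL is the only such divergence satisfying the data processing inequality, and that only log-concave targets admit a geodesically convex one. If the flow is a McKean--Vlasov diffusion whose coefficients are smooth, polynomially bounded functions of the unnormalised log-density and its derivatives at finitely many particles, then the second term is a generalised kernel Stein discrepancy.
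\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $\pi\propto e^{-V}$ are designed in three steps: choose a divergence from $\pi$, write down its gradient flow, and replace the evolving measure by a cloud of particles \citep{chewi}. For the Kullback--Leibler (KL) divergence this gives the Langevin diffusion in the Wasserstein geometry \citep{jko} and Stein variational gradient descent in the Stein geometry \citep{liu17}. For the kernel Stein discrepancy (KSD; \citealp{llj,gm}) it gives KSD descent \citep{korba}. One would like to know whether other divergences could take the place of these two.

So far this question has been studied one family at a time. \citet[Theorem 3.1]{chen} prove that KL is the only $f$-divergence whose flow is unchanged when $\pi$ is multiplied by a constant, and \citet[Proposition 1]{crucinio} proves the same for Bregman divergences of integral form. Both arguments reduce to a functional equation in one real variable. The second paper also shows the limits of this approach. Power divergences satisfy a weaker invariance, so the normalising constant does not explain why their flows are hard to implement. Kernel discrepancies lie outside both families, and KSD shows that some of them can be used.

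In this paper we treat arbitrary functionals. We only require that the gradient flow equation can be evaluated consistently, at some algebraic rate, on a cloud of particles. Our main result (Theorem~\ref{thm:main}) is that in dimension $d\ge2$ every such functional has the form
\[
F=\sigma\KL(\cdot|\pi)+G,
\]
where $\sigma$ is a constant and $G$ extends continuously to empirical measures. Thus KL, which is infinite on empirical measures although its gradient makes sense there, is the only source of such behaviour. Section~\ref{sec:conditions} deduces uniqueness statements for KL which hold even when the normalising constant is known. It also shows that no choice of $G$ makes the problem geodesically convex for a target which is not log-concave.

Section~\ref{sec:Z} returns to the normalising constant. We consider diffusions whose coefficients are computed from $V$ and its derivatives at finitely many particles, and we prove that $G$ must then be of Stein form (Theorem~\ref{thm:stein}). In this class, KL and generalised KSDs account for every possibility.

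It is classical that entropy plus a smooth functional has a McKean--Vlasov diffusion as its gradient flow \citep[Section 6.3]{chewi}, and particular McKean--Vlasov equations are known not to be Wasserstein gradient flows \citep{cohen}. We are not aware of a general converse. Our proof blows up the functional at a point and shows that the limit is invariant under all smooth flows. It borrows the use of shears and overshears from \citet{al} and the deformation argument of \citet{moser}. The appearance of the entropy parallels that of the divergence operator in the cohomology of vector fields \citep{fuks}. Theorem~\ref{thm:stein} uses the calculus of null Lagrangians \citep[Chapters 4--5]{olver}, which \citet{pdl} applied to the related problem of classifying local scoring rules.

\subsection*{Notation}
Throughout, $d\ge2$ and $\pi\propto e^{-V}$ is a probability density on $\R^d$ with $V$ smooth and finite first moment. We write $\cP_c$ for the compactly supported probability measures and $\cD\subset\cP_c$ for those with a $C^\infty$ density; measures are identified with their densities. A sequence in $\cD$ converges \emph{smoothly} if the supports stay in a compact set and all derivatives converge uniformly. The image of $\mu$ under a map $T$ is $T\mu$, the flow of a vector field $\xi$ is $e^{t\xi}$, and $L_s$ is the dilation $x\mapsto sx$. For $x=(x_1,\dots,x_N)$ we set $\nu_x=N^{-1}\sum_i\delta_{x_i}$. Finally, $\Ent(\mu)=\int\mu\log\mu$ and $W_1$ is the $1$-Wasserstein distance.

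\section{Background}

\subsection{Gradient flows of general functionals}

We consider functionals $F:\cD\to\R$ which are continuous under smooth convergence and for which
\[
A_F(\mu,\phi)=\frac{d}{dt}\Big|_{t=0}F(e^{t\nabla\phi}\mu),\qquad \mu\in\cD,\ \phi\in C_c^\infty(\R^d),
\]
exists and is linear in $\phi$. These are standing assumptions. If $F$ has a smooth first variation then $A_F(\mu,\phi)=\int\nabla\frac{\delta F}{\delta\mu}\cdot\nabla\phi\,d\mu$. The Wasserstein gradient flow of $F$ \citep{ags} is therefore, in weak form,
\begin{equation}\label{eq:flow}
\frac{d}{dt}\int\phi\,d\mu_t=-A_F(\mu_t,\phi).
\end{equation}
For $F=\KL(\cdot|\pi)$ a change of variables gives
\begin{equation}\label{eq:AKL}
A_{\KL}(\mu,\phi)=\int(\nabla V\cdot\nabla\phi-\Delta\phi)\,d\mu .
\end{equation}
Since $A_F(\mu,\phi)$ only depends on $\nabla\phi$ near the support of $\mu$, it is defined for every smooth $\phi$.

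The target does not belong to $\cD$, so we use truncations to express that $F$ vanishes at $\pi$.

\begin{definition}\label{def:div}
A functional $F\ge0$ is a \emph{divergence from $\pi$} if
\begin{enumerate}
\item[(a)] $F(\pi_k)\to0$ for some sequence $\pi_k=\chi_k\pi/\int\chi_kd\pi$, where $\chi_k\in C_c^\infty$, $0\le\chi_k\le1$ and $\chi_k(x)=1$ for $|x|\le k$;
\item[(b)] for each ball, $F$ is bounded away from zero on the densities supported in that ball.
\end{enumerate}
\end{definition}

Condition (b) holds whenever $F$ is the restriction of a weakly lower semicontinuous functional which vanishes only at $\pi$. Note that $\KL(\pi_k|\pi)\le-\log\int\chi_kd\pi\to0$.

\subsection{Particle-computable functionals}

We call a function $u$ on $\cD$ or $\cP_c$ \emph{H\"older} if for each ball there are $C,\alpha>0$ such that $|u(\mu)-u(\nu)|\le CW_1(\mu,\nu)^\alpha$ for all $\mu,\nu$ supported in that ball. A H\"older function on $\cD$ has a unique H\"older extension to $\cP_c$, which we denote by the same symbol.

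\begin{definition}\label{def:pc}
The functional $F$ is \emph{particle-computable} if $A_F(\cdot,\phi)$ is H\"older for each $\phi\in C_c^\infty(\R^d)$.
\end{definition}

No uniformity in $\phi$ is required. The definition says exactly that the right-hand side of~\eqref{eq:flow} can be recovered from particles at an algebraic rate. Indeed, suppose that some statistics $T_N$ satisfy
\[
|T_N(x)-A_F(\mu,\phi)|\le CW_1(\nu_x,\mu)^\alpha+\varepsilon_N,\qquad\varepsilon_N\to0,
\]
for all configurations $x$ and all $\mu\in\cD$ in a ball. Letting $\nu_x\to\mu'$ gives the H\"older bound between $\mu$ and $\mu'$. Conversely, under Definition~\ref{def:pc} one can take $T_N(x)=A_F(\nu_x,\phi)$.

Examples are KL and the squares of maximum mean discrepancies and KSDs with smooth kernels. More generally, $F$ is particle-computable if~\eqref{eq:flow} is the forward equation of a nonlinear Markov process whose generator, applied to $\phi$, is locally H\"older in the position and the law. The process is allowed to have jumps and noise depending on both.

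If $F$ is particle-computable then, as long as the flow of $\nabla\phi$ is defined on the support of $\mu\in\cD$,
\begin{equation}\label{eq:ftc}
F(e^{t\nabla\phi}\mu)-F(\mu)=\int_0^tA_F(e^{u\nabla\phi}\mu,\phi)\,du .
\end{equation}

\begin{remark}
In the Stein geometry with reproducing kernel Hilbert space $\mathcal H$, the velocity $v(\mu)\in\mathcal H^d$ satisfies $A_F(\mu,\phi)=-\langle v(\mu),\nabla\phi\rangle_{\mathcal H^d}$ when $\nabla\phi\in\mathcal H^d$. If $\mathcal H\supset C_c^\infty$, as for Mat\'ern kernels, and $\mu\mapsto v(\mu)\in\mathcal H^d$ is H\"older, then $F$ is particle-computable. Sections~\ref{sec:main} and~\ref{sec:conditions} thus apply to these flows too.
\end{remark}

\section{Main Result}\label{sec:main}

The difficulty in describing particle-computable functionals is that $A_F(\mu,\cdot)$ may involve derivatives of $\phi$ of any order. Two measures which are close in $W_1$ can in general only be joined by rapidly oscillating vector fields, so~\eqref{eq:ftc} gives no direct bound on the difference of their values. The entropy shows that no such bound need hold. The next result says that this is the only obstruction.

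\begin{theorem}\label{thm:main}
Let $F$ be particle-computable. There is a unique $\sigma\in\R$ such that $G=F-\sigma\KL(\cdot|\pi)$ is H\"older. With $q(x)=|x|^2/2$,
\begin{equation}\label{eq:G}
G(\mu)=G(\delta_0)+\int_0^1A_G(L_s\mu,q)\,\frac{ds}{s}.
\end{equation}
If $F\ge0$ then $\sigma\ge0$.
\end{theorem}

We need two lemmas. The first describes $F$ along a collapsing family of measures.

\begin{lemma}\label{lem:collapse}
Let $F$ be particle-computable, let $p$ be smooth and set $C_s=e^{(\log s)\nabla p}$ for $0<s\le1$. Suppose that on a compact set these maps are defined and satisfy $|C_s-C_0|\le cs$ for some map $C_0$ and constant $c$. If $\mu_s\to\mu$ smoothly as $s\to0$, with supports in this set, then
\[
\lim_{s\to0}\big[F(C_s\mu_s)-A_F(C_0\mu_s,p)\log s\big]=F(\mu)-\int_0^1\big[A_F(C_u\mu,p)-A_F(C_0\mu,p)\big]\frac{du}{u}.
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:ftc}, the expression under the limit equals
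\[
F(\mu_s)-\int_s^1\big[A_F(C_u\mu_s,p)-A_F(C_0\mu_s,p)\big]\frac{du}u .
\]
The bracket converges for each $u$ and is $O(u^\alpha)$ uniformly in $s$, so dominated convergence applies.
\end{proof}

The second lemma identifies $\sigma$.

\begin{lemma}\label{lem:sigma}
Let $F$ be particle-computable. There is $\sigma\in\R$ such that $A_F(\nu,\phi)=-\sigma\int\Delta\phi\,d\nu$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu=\nu_x$ for distinct points $x_1,\dots,x_N$ at which $\nabla\phi$ vanishes;
\item[(b)] $\nu\in\cP_c$ is supported in a hyperplane on which $\nabla\phi$ vanishes.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix distinct points $x_i$, disjoint closed balls $O_i$ centred at them, and a smooth $p$ equal to $|\cdot-x_i|^2/2$ on $O_i$. For $\rho=(\rho_1,\dots,\rho_N)\in\cD^N$ let
\[
m_s(x,\rho)=\frac1N\sum_{i=1}^Ns^{-d}\rho_i\Big(\frac{\cdot-x_i}{s}\Big).
\]
For small $s_0$ and $s\le s_0$ we have $m_s=C_{s/s_0}m_{s_0}$ and $C_0m_{s_0}=\nu_x$. By Lemma~\ref{lem:collapse}, the limit
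\[
f_x(\rho)=\lim_{s\to0}\big[F(m_s(x,\rho^s))-A_F(\nu_x,p)\log s\big]
\]
exists and is the same for all families $\rho^s$ converging smoothly to $\rho$.

\emph{Dependence on $\phi$.} Let $\nabla\phi(x_i)=0$ and $S_i=\nabla^2\phi(x_i)$. Then $e^{\nabla\phi}m_s(x,\rho)=m_s(x,\rho^s)$, where $\rho^s_i$ is the image of $\rho_i$ under the time-one flow of $y\mapsto s^{-1}\nabla\phi(x_i+sy)$. This field converges to $y\mapsto S_iy$ in $C^\infty_{\rm loc}$, so $\rho_i^s\to e^{S_i}\rho_i$ smoothly. Letting $s\to0$ in~\eqref{eq:ftc} gives
\begin{equation}\label{eq:character}
f_x(e^{S_1}\rho_1,\dots,e^{S_N}\rho_N)-f_x(\rho)=A_F(\nu_x,\phi)\qquad\text{for all }\rho\in\cD^N.
\end{equation}
Hence $A_F(\nu_x,\phi)=\sum_i\ell_i(S_i)$ for some linear forms $\ell_i$ on symmetric matrices.

Consider the invertible matrices $M$ such that replacing $\rho_i$ by $M\rho_i$ changes $f_x$ by an amount independent of $\rho$. They form a group, and this amount is a homomorphism from the group to $\R$. By~\eqref{eq:character} the group contains $e^S$ for every symmetric $S$. Symmetric matrices generate the Lie algebra of all matrices, so it contains every matrix of positive determinant. The homomorphism vanishes on $\mathrm{SL}(d,\R)$, which equals its own commutator subgroup. Thus $\ell_i$ vanishes on traceless matrices, and $\ell_i(S)=-\theta_i(x)\operatorname{tr}S$.

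\emph{Dependence on $x$.} Let $x_i'$ lie in the interior of $O_i$ and choose $\psi$ with $\nabla\psi=x_i'-x_i$ on $O_i$. By~\eqref{eq:ftc},
\[
F(m_s(x',\rho))-F(m_s(x,\rho))\longrightarrow\int_0^1A_F(\nu_{x+t(x'-x)},\psi)\,dt,
\]
which does not depend on $\rho$. Therefore $f_{x'}-f_x$ is constant, and~\eqref{eq:character} gives $\theta_i(x')=\theta_i(x)$. As $d\ge2$, the set of $N$-tuples of distinct points is connected, so each $\theta_i$ is constant. Relabelling the points shows that the $\theta_i$ have a common value $\sigma_N/N$.

\emph{Dependence on $N$.} Take a unit vector $e$, let $\phi(y)=(e\cdot y)^2/2$, and let $N$ distinct points of $e^\perp$ tend to $0$. Then $-\sigma_N=A_F(\nu_x,\phi)\to A_F(\delta_0,\phi)=-\sigma_1$. This proves (a) with $\sigma=\sigma_1$. For (b), approximate $\nu$ by empirical measures of distinct points in a bounded part of the hyperplane.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
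Take $\sigma$ from Lemma~\ref{lem:sigma}. By~\eqref{eq:AKL}, $G$ is particle-computable and $A_G(\nu,\phi)=0$ in cases (a) and (b) of that lemma. In particular $A_G(\delta_0,q)=0$, and Lemma~\ref{lem:collapse} gives
\begin{equation}\label{eq:H}
H(\mu):=\lim_{s\to0}G(L_s\mu)=G(\mu)-\int_0^1A_G(L_s\mu,q)\,\frac{ds}s .
\end{equation}
The integral is H\"older in $\mu$, because $|A_G(L_s\mu,q)-A_G(L_s\nu,q)|\le Cs^\alpha W_1(\mu,\nu)^\alpha$, and it vanishes at $\delta_0$. So $H$ is continuous under smooth convergence, and it suffices to prove that $H$ is constant.

\emph{Flattening.} Fix a unit vector $e$ and write points as $(y,z)$, with $y\in\R$ the coordinate along $e$ and $z\in e^\perp$. Let $P_\eta(y,z)=(\eta y,z)$ and $p=y^2/2$. Since $A_G(P_0\mu,p)=0$, Lemma~\ref{lem:collapse} shows that
\begin{equation}\label{eq:He}
H_e(\mu):=G(\mu)-\int_0^1A_G(P_u\mu,p)\frac{du}{u}=\lim_{\eta\to0}G(P_\eta\mu_\eta)
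\end{equation}
whenever $\mu_\eta\to\mu$ smoothly. We have $W_1(P_uL_s\mu,P_0L_s\mu)=O(us)$, hence $A_G(P_uL_s\mu,p)=O((us)^\alpha)$. It follows that $H_e(L_s\mu)-G(L_s\mu)=O(s^\alpha)$, and so
\begin{equation}\label{eq:HHe}
H(\mu)=\lim_{s\to0}H_e(L_s\mu).
\end{equation}

\emph{Invariance.} Let $g,h$ be smooth functions on $e^\perp$ and consider the complete vector field
\begin{equation}\label{eq:shear}
\xi(y,z)=\big(g(z)y+h(z)\big)e .
\end{equation}
It is usually not a gradient, but it is asymptotically one after flattening. Indeed, for $\phi_\eta=\frac12g(z)y^2+\eta h(z)y$,
\[
\xi_\eta:=P_\eta^{-1}\circ\nabla\phi_\eta\circ P_\eta=\Big(gy+h,\ \eta^2\big(\tfrac12y^2\nabla g+y\nabla h\big)\Big)\longrightarrow\xi\qquad\text{in }C^\infty_{\rm loc}.
\]
Fix $\mu\in\cD$ and $t\in\R$. For small $\eta$ and $u$ between $0$ and $t$, the measures $\mu_{\eta,u}=e^{u\xi_\eta}\mu$ are defined and supported in a fixed ball. Moreover $\mu_{\eta,t}\to e^{t\xi}\mu$ smoothly and $P_\eta\mu_{\eta,u}=e^{u\nabla\phi_\eta}P_\eta\mu$. By~\eqref{eq:ftc},
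\[
G(P_\eta\mu_{\eta,t})-G(P_\eta\mu)=\int_0^t\big[A_G(P_\eta\mu_{\eta,u},\phi_0)+\eta A_G(P_\eta\mu_{\eta,u},hy)\big]du .
\]
The gradient of $\phi_0$ vanishes on $\{y=0\}$, and $P_\eta\mu_{\eta,u}$ is within $O(\eta)$ of a measure on this hyperplane. So the first term is $O(\eta^\alpha)$, while the second is $O(\eta)$. By~\eqref{eq:He}, $H_e(e^{t\xi}\mu)=H_e(\mu)$.

Conjugation by $L_s$ turns $\xi$ into $s\xi(\cdot/s)$, which is again of the form~\eqref{eq:shear}. By~\eqref{eq:HHe}, $H$ is invariant under the flow of $\xi$. As $H$ does not depend on $e$, this holds for every direction $e$. In Appendix~\ref{app:shears} we show that such a functional is constant. Hence $G$ is H\"older and~\eqref{eq:G} holds.

Finally, $\KL(L_s\mu|\pi)\to+\infty$ as $s\to0$, while H\"older functions stay bounded along $L_s\mu$. This gives the uniqueness of $\sigma$, and $\sigma\ge0$ when $F\ge0$.
\end{proof}

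For a divergence, Theorem~\ref{thm:main} also identifies an algorithm. Identity~\eqref{eq:ftc} for $G$ extends by continuity to $\cP_c$. Taking $\phi$ linear near each particle shows that $E_N(x)=G(\nu_x)$ is $C^1$ on configurations of distinct points. For general $\phi$ we then get $A_G(\nu_x,\phi)=\sum_i\nabla_iE_N(x)\cdot\nabla\phi(x_i)$. Thus $-A_F(\nu_x,\phi)$ is the generator of
\[
dX_t^i=-\sigma\nabla V(X_t^i)\,dt-N\nabla_iE_N(X_t)\,dt+\sqrt{2\sigma}\,dB_t^i
\]
applied to $x\mapsto\int\phi\,d\nu_x$. On particles, every such gradient flow is a Langevin diffusion with constant isotropic noise, together with gradient descent on an interaction energy.

\begin{remark}
The theorem fails for $d=1$. The functional $F(\mu)=-\iint\log|x-y|\,d\mu\,d\mu$ is then particle-computable, because $(\phi'(x)-\phi'(y))/(x-y)$ is smooth. On one bump of width $s$, $F$ grows like $\log(1/s)$, and on two equal bumps like $\frac12\log(1/s)$. KL grows like $\log(1/s)$ in both cases, so no $\sigma$ works.

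It also fails if H\"older continuity is replaced by continuity in the hypothesis and the conclusion. Let $v(\mu)$ be the trace of the covariance and $F=\log\log(3+1/v)$. Then $|A_F(\mu,\phi)|\le2\|\nabla^2\phi\|_\infty/\log(3+1/v)$, so $A_F(\cdot,\phi)$ extends continuously to $\cP_c$. However, $F(L_s\mu)\sim\log\log(1/s)$.
\end{remark}

\section{Additional Conditions}\label{sec:conditions}

In this section $F=\sigma\KL(\cdot|\pi)+G$ is a particle-computable divergence from one fixed target, whose normalising constant may be known. Let $f\in C_c^\infty$ have integral zero. For small $|\varepsilon|$ and all large $k$ we have $\pi_k+\varepsilon f\in\cD$, and
\[
\KL(\pi_k+\varepsilon f|\pi)-\KL(\pi_k|\pi)\to\KL(\pi+\varepsilon f|\pi)\le\varepsilon^2\int f^2/\pi .
\]
Since $F\ge0$ and $F(\pi_k)\to0$, we obtain
\begin{equation}\label{eq:min}
\liminf_{k\to\infty}\big[G(\pi_k+\varepsilon f)-G(\pi_k)\big]\ge-\sigma\varepsilon^2\int f^2/\pi .
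\end{equation}

\begin{proposition}\label{prop:unique}
A particle-computable divergence from $\pi$ is a positive multiple of $\KL(\cdot|\pi)$ under either of the following conditions:
\begin{enumerate}
\item[(i)] $F(\mu)=c+\int U(x,\mu(x),\nabla\mu(x),\dots,\nabla^r\mu(x))\,dx$ for some $c$, $r$ and $U$ with $U(x,0,\dots,0)=0$;
\item[(ii)] $F(T\mu)=F(\mu)$ for every diffeomorphism $T$ with $T\pi=\pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
It is enough to show that $G$ is constant, since Definition~\ref{def:div} then gives $G=0$ and $\sigma>0$.

(i) KL also has the stated form. Hence, for some functional $u$, we have $G(\frac{\mu+\nu}2)=u(\mu)+u(\nu)$ whenever $\mu,\nu\in\cD$ have disjoint supports. For four densities with pairwise disjoint supports this gives
\[
G\big(\tfrac{\mu_1+\mu_2}2\big)+G\big(\tfrac{\mu_3+\mu_4}2\big)=G\big(\tfrac{\mu_1+\mu_3}2\big)+G\big(\tfrac{\mu_2+\mu_4}2\big).
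\]
Any four elements of $\cP_c$ are limits of such densities, as one sees by mollifying empirical measures with distinct atoms. So the identity holds on $\cP_c$. Taking $\mu_1=\mu_2$ and $\mu_3=\mu_4$ shows that $G$ preserves midpoints. By continuity, $G(\mu)=\int g\,d\mu$ with $g(x)=G(\delta_x)$. Now~\eqref{eq:min} gives $\int gf=0$ for all $f$ of integral zero, so $g$ is constant.

(ii) Let $Q$ be a closed cube whose interior contains the support of $\mu$. The triangular map formed from the conditional distribution functions of $\pi(\cdot|Q)$ is a diffeomorphism of $Q$ onto $[0,1]^d$ which sends $\pi(\cdot|Q)$ to Lebesgue measure. In these coordinates, the maps $x\mapsto2^jx\bmod1$ preserve Lebesgue measure, and the images of $\mu$ under them converge weakly to it. By \citet{bg}, for $d\ge2$ every measure-preserving map of the cube is an $L^2$ limit of smooth measure-preserving diffeomorphisms equal to the identity near the boundary. Hence $\pi(\cdot|Q)$ is a weak limit of measures $T\mu$ supported in $Q$, with $T$ as in (ii). Both $F$ and KL are invariant under $T$, so $G(\mu)=G(\pi(\cdot|Q))$. Any two elements of $\cD$ fit in a common cube.
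\end{proof}

Condition (i) covers the $f$-divergences, Bregman divergences of integral form and Fisher-type divergences which are finite on $\cD$. In particular, it rules out the power divergences of exponent greater than one, which satisfy the relaxed condition of \citet[Section 4]{crucinio}. Condition (ii) holds for every divergence satisfying the data processing inequality, by applying that inequality to $T$ and $T^{-1}$.

One might hope to choose $G$ so as to make the optimisation problem convex. We say that $F$ is \emph{$\lambda$-convex} if, for all $\mu\in\cD$ and $\phi\in C_c^\infty$, the function
\[
t\mapsto F\big((\mathrm{id}+t\nabla\phi)\mu\big)-\frac\lambda2t^2\int|\nabla\phi|^2d\mu
\]
is convex for $|t|<1/\|\nabla^2\phi\|_\infty$. These curves are Wasserstein geodesics, so this is implied by geodesic $\lambda$-convexity. Recall that $\sigma\KL(\cdot|\pi)$ is geodesically $\lambda$-convex when $\sigma\ge0$ and $\sigma\nabla^2V\succeq\lambda I$ \citep{ags}. The next result shows that $G$ never improves this constant.

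\begin{proposition}\label{prop:convex}
If a particle-computable divergence from $\pi$ is $\lambda$-convex for some $\lambda\in\R$, then $\sigma\nabla^2V\succeq\lambda I$. If $\lambda\ge0$ then also $\sigma>0$. Consequently, $\pi$ admits a geodesically convex particle-computable divergence if and only if it is log-concave.
\end{proposition}
\begin{proof}
Let $w=\sigma V-\lambda|\cdot|^2/2$ and $J(\mu)=G(\mu)+\int w\,d\mu$. Then $\sigma\Ent+J$ is convex along the curves above. Apply this to $m_s(x,\rho)$ from the proof of Lemma~\ref{lem:sigma}, with $\nabla\phi$ constant on each $O_i$. The bumps are translated and remain disjoint, so the entropy does not change. Letting $s\to0$ shows that $x\mapsto J(\nu_x)$ is convex on every segment along which the points stay distinct.

We now argue as \citet{css} do for continuous functionals; see also \citet{parker}. Such segments are dense because $d\ge2$, so $x\mapsto J(\nu_x)$ is convex on $\R^{Nd}$. Approximating joint laws by empirical ones gives
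\begin{equation}\label{eq:total}
J\big(\Law\tfrac{X+Y}2\big)\le\tfrac12J(\Law X)+\tfrac12J(\Law Y)
\end{equation}
for all bounded random vectors $X,Y$.

Fix $x,x'\in\R^d$ and $\rho\in\cD$, and set $f=2\rho(\cdot-\frac{x+x'}2)-\rho(\cdot-x)-\rho(\cdot-x')$. For small $\varepsilon>0$, couple $\pi_k$ with itself by translating the portions $\varepsilon\rho(\cdot-x)$ and $\varepsilon\rho(\cdot-x')$ onto each other and leaving the remaining mass in place. Then~\eqref{eq:total} reads $J(\pi_k+\varepsilon f)\le J(\pi_k)$. Combining this with~\eqref{eq:min} and letting $\varepsilon\to0$ gives $\int wf\le0$. Letting $\rho\to\delta_0$ shows that $w$ is convex.

Suppose that $\lambda\ge0$ and $\sigma=0$. We may take $\lambda=0$, so that $J=F$. Averaging a configuration over its cyclic permutations and passing to the limit gives $F(\delta_{m})\le F(\pi_k)$, where $m$ is the mean of $\pi_k$. These means are bounded and $F(\pi_k)\to0$. This contradicts Definition~\ref{def:div}(b).
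\end{proof}

The restriction to particle-computable divergences matters here: some Bregman divergences are geodesically convex for heavy-tailed targets \citep{ot}.

\section{Unknown Normalising Constant}\label{sec:Z}

We now let the target vary. Let $\cV$ be the set of smooth $V$ whose derivatives of every order are polynomially bounded and which satisfy $\liminf_{|x|\to\infty}V(x)/|x|>0$. Write $\pi_V\propto e^{-V}$. We do not assume that $e^{-V}$ integrates to one.

The $r$-jet of $V$ at $x$ is $jV(x)=(x,(\partial^\beta V(x))_{|\beta|\le r})$, and we write a general jet as $z=(x,(v_\beta)_{|\beta|\le r})$.

\begin{definition}
A \emph{local function of $n$ points} is a smooth function $u(z_1,\dots,z_n)$ of $n$ jets of some finite order, which is polynomially bounded together with each of its derivatives. We set $u[V](x_1,\dots,x_n)=u(jV(x_1),\dots,jV(x_n))$.
\end{definition}

Arbitrary jets at finitely many distinct points are realised by some $V\in\cV$. By continuity, a local function with $u[V]=0$ for all $V$ is zero. If instead each $u[V]$ is constant, then $u$ is constant: given $V$ and $V'$, some element of $\cV$ equals $V$ on one ball and $V'$ on another, so the constants agree.

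Consider a family $(F_V)_{V\in\cV}$ whose gradient flows are McKean--Vlasov diffusions with local coefficients. This means that there are $n\ge2$, a vector $b$ and a symmetric matrix $a$ of local functions of $n$ points such that
\begin{equation}\label{eq:local}
-A_{F_V}(\mu,\phi)=\int\big\{b[V]\cdot\nabla\phi(x_1)+\operatorname{tr}\big(a[V]\nabla^2\phi(x_1)\big)\big\}\,d\mu^{\otimes n}
\end{equation}
for all $V,\mu,\phi$. Asking that $F_V$ be a divergence from $\pi_V$ for every $V$ is a weak way of saying that the normalising constant is not needed. It requires $F_V$ and $F_{V+c}$ to have the same minimiser, but not the same flow.

\begin{theorem}\label{thm:stein}
Suppose that each $F_V$ is a divergence from $\pi_V$ and that~\eqref{eq:local} holds. Then there are $\sigma\ge0$ and a $d\times d$ matrix $K$ of local functions of $n$ points such that, for all $V\in\cV$ and $\mu\in\cD$,
\begin{equation}\label{eq:stein}
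F_V(\mu)=\sigma\KL(\mu|\pi_V)+\int\nabla\log\frac{\mu}{\pi_V}(x_1)^\top K[V](x_1,\dots,x_n)\,\nabla\log\frac{\mu}{\pi_V}(x_2)\,d\mu^{\otimes n}.
\end{equation}
If $b[V+c]=b[V]$ for all $V$ and all constants $c$, then $K$ can be chosen with the same property. Conversely, every family of the form~\eqref{eq:stein} satisfies~\eqref{eq:local} for some $a,b$.
\end{theorem}

For $n=2$ and $K=k(x_1,x_2)I$ the last term is the squared KSD. Matrix kernels give the discrepancies of \citet{barp}. We do not claim that $K$ is positive semi-definite in general.

\begin{proof}
We may assume that $a$ and $b$ are symmetric in $z_2,\dots,z_n$. By~\eqref{eq:local} each $F_V$ is particle-computable, so Theorem~\ref{thm:main} gives $F_V=\sigma_V\KL(\cdot|\pi_V)+G_V$.

\paragraph{Step 1: $G_V$ has a local kernel.}
We use the following fact twice. Let $u(x_1,\dots,x_n)$ be continuous and symmetric in its last $n-1$ arguments. Suppose that $\int u(x_1,\cdot)\,d\nu^{\otimes(n-1)}=0$ whenever $\nu$ is an empirical measure of distinct points which include $x_1$. Such measures approximate any element of $\cP_c$, so $u=0$ by polarisation.

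Apply Lemma~\ref{lem:sigma}(a) with $\phi$ supported near one atom, where it has zero gradient and arbitrary Hessian. The fact above gives $a[V]=\sigma_VI$. Since $a$ is local, $\sigma_V=\sigma$ does not depend on $V$. By~\eqref{eq:AKL},
\[
A_{G_V}(\mu,\phi)=\int\omega[V]\cdot\nabla\phi(x_1)\,d\mu^{\otimes n},\qquad\omega[V]=-b[V]-\sigma\nabla V(x_1).
\]
By~\eqref{eq:G}, $G_V(\mu)=\int g_V\,d\mu^{\otimes n}$, where $g_V$ is the symmetrisation of the smooth function $G_V(\delta_0)+\int_0^1\omega[V](sx)\cdot x_1\,ds$. Differentiating along $e^{t\nabla\phi}$ and using the fact again gives $n\nabla_1g_V=\omega[V]$. By symmetry, $\nabla g_V=\Omega[V]$ for an $\R^{nd}$-valued local function $\Omega$.

In Appendix~\ref{app:primitive} we show that $\Omega[V]=\nabla(\kappa[V])$ for a local function $\kappa$. After symmetrising $\kappa$ we obtain
\[
G_V(\mu)=c_V+\int\kappa[V]\,d\mu^{\otimes n}.
\]
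By dominated convergence, the left-hand side of~\eqref{eq:min} equals $n\varepsilon\int f(x)\int\kappa[V](x,\cdot)\,d\pi_V^{\otimes(n-1)}dx+O(\varepsilon^2)$. The inner integral is therefore constant in $x$. That is, for all $V,x,x'$,
\begin{equation}\label{eq:stat}
\int\big\{\kappa[V](x,y_2,\dots,y_n)-\kappa[V](x',y_2,\dots,y_n)\big\}\prod_{i=2}^ne^{-V(y_i)}\,dy_i=0 .
\end{equation}

\paragraph{Step 2: a decomposition of local functions.}
On local functions of one point, define the commuting Stein operators
\[
\cS_ku=\partial_{x^k}u+\sum_\beta v_{\beta+e_k}\partial_{v_\beta}u-v_{e_k}u,\qquad k=1,\dots,d,
\]
so that $(\cS_ku)[V]=e^V\partial_k(e^{-V}u[V])$. Let $\cE u=u-\sum_\beta(-\cS)^\beta\partial_{v_\beta}u$. For $\psi\in C_c^\infty$, integration by parts gives
\begin{equation}\label{eq:euler}
\frac d{dt}\Big|_{t=0}\int u[V+t\psi]\,e^{-V-t\psi}=-\int\psi\,(\cE u)[V]\,e^{-V}.
\end{equation}
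Let $\tau_c$ add $c$ to the coordinate $v_0$, and set $\cR u=\int_0^\infty e^{-c}\,u\circ\tau_c\,dc$. This is again a local function, $\cR$ commutes with $\cE$, and $(1-\partial_{v_0})\cR u=u$. With $\Pi=\cE\cR$ and $Q=1-\Pi$ we therefore have
\[
Q=\sum_{\beta\ne0}(-\cS)^\beta\partial_{v_\beta}\cR=\sum_{k=1}^d\cS_kh_k,
\]
where the operators $h_k$ are defined by taking one factor $\cS_k$ out of each term. They preserve local functions, annihilate constants and commute with $\tau_c$. On functions of $n$ points, a superscript $(i)$ indicates the point on which an operator acts. Operators acting on different points commute.

\paragraph{Step 3: $\kappa$ carries two Stein operators.}
In~\eqref{eq:stat}, replace $V$ by $V+\sum_{i=2}^nt_i\psi_i$, where the $\psi_i\in C_c^\infty$ have disjoint supports avoiding $x$ and $x'$. Apply $\partial_{t_2}\cdots\partial_{t_n}$ at $t=0$. The differentiated integrand vanishes unless each support contains one of $y_2,\dots,y_n$, and then each contains exactly one. By symmetry and~\eqref{eq:euler}, the local function $u=\cE^{(2)}\cdots\cE^{(n)}\kappa$ satisfies
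\[
\int\big\{u[V](x,y_2,\dots,y_n)-u[V](x',y_2,\dots,y_n)\big\}\prod_{i=2}^n\psi_i(y_i)e^{-V(y_i)}\,dy_i=0 .
\]
So the expression in braces vanishes at distinct points, for every $V$. Hence $u$ does not depend on $z_1$, and neither does $\Pi^{(2)}\cdots\Pi^{(n)}\kappa$. It follows that $Q^{(1)}\Pi^{(2)}\cdots\Pi^{(n)}\kappa=0$. It also follows that $\Pi^{(1)}\cdots\Pi^{(n)}\kappa$ does not depend on $z_1$; being symmetric, it is constant.

Expand $\kappa=\prod_i(\Pi^{(i)}+Q^{(i)})\kappa$. The term with no factor $Q$ is constant, and the terms with exactly one vanish. Relabelling variables in the remaining terms gives
\[
G_V(\mu)=c_V'+\int\sum_{k,l}\big(\cS^{(1)}_k\cS_l^{(2)}K_{kl}\big)[V]\,d\mu^{\otimes n},\qquad
K_{kl}=h_k^{(1)}h_l^{(2)}\sum_{m=2}^n\binom nm\prod_{i=3}^mQ^{(i)}\prod_{i=m+1}^n\Pi^{(i)}\kappa .
\]
The integral vanishes at $\mu=\pi_V$, so Definition~\ref{def:div}(a) and dominated convergence give $c_V'=0$. Since $\int(\cS_ku)[V]\,d\mu=-\int u[V]\,\partial_k\log(\mu/\pi_V)\,d\mu$, we obtain~\eqref{eq:stein}.

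Suppose that $b[V+c]=b[V]$. Then $\kappa[V+c]-\kappa[V]$ has zero gradient for every $V$, so the corresponding local function is constant. The map $\kappa\mapsto K$ is linear, annihilates constants and commutes with shifts. Hence $K[V+c]=K[V]$.

For the converse, let $\kappa$ be the symmetrisation of $\sum_{k,l}\cS_k^{(1)}\cS_l^{(2)}K_{kl}$. Then~\eqref{eq:local} holds with $a=\sigma I$ and $b[V]=-\sigma\nabla V(x_1)-n\nabla_1\kappa[V]$.
\end{proof}

\citet{wk} observed that score-based discrepancies are insensitive to the weights of separated modes. Theorem~\ref{thm:stein} turns this into a statement about the whole class, even though the coefficients may compare the values of $V$ in different modes.

\begin{proposition}\label{prop:modes}
Let $(F_V)$ be as in Theorem~\ref{thm:stein}, extended to Gaussian mixtures by~\eqref{eq:stein}. For a unit vector $e$ and $R\ge1$, let
\[
\pi=\tfrac12\mathcal N(-Re,I)+\tfrac12\mathcal N(Re,I),\qquad\mu=\tfrac14\mathcal N(-Re,I)+\tfrac34\mathcal N(Re,I),
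\]
and $V=-\log\pi$. There is a constant $C$, independent of $R$, such that
\[
|F_V(\mu)-\sigma\KL(\mu|\pi)|\le CR^Ce^{-R^2},\qquad\int\Big|\nabla\frac{\delta F_V}{\delta\mu}(\mu)\Big|^2d\mu\le CR^Ce^{-R^2/2}.
\]
\end{proposition}
\begin{proof}
Let $\varphi$ be the standard Gaussian density. Then $\pi=e^{-R^2/2}\cosh(Re\cdot x)\varphi$ and $\mu/\pi=1+\frac12\tanh(Re\cdot x)$. Hence
\[
|\nabla\log(\mu/\pi)|\le R,\qquad\mu\,|\nabla\log(\mu/\pi)|\le Re^{-R^2/2}\varphi .
\]
Each jet of $V$ is bounded by a polynomial in $R+|x|$, so~\eqref{eq:stein} gives the first estimate. The same bounds give $\int|\nabla\log(\mu/\pi)|^2d\mu\le R^2e^{-R^2/2}$.

The first variation of the Stein term is a sum of $n$ integrals of $\sum_{k,l}(\cS_k^{(1)}\cS_l^{(2)}K_{kl})[V]$, each with one variable fixed at $x$. At least one of $x_1,x_2$ is still integrated against $\mu$. Integrating by parts in that variable bounds the gradient in $x$ by $C(R+|x|)^Ce^{-R^2/2}$. The second estimate follows.
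\end{proof}

If $\sigma=0$, the divergence is therefore exponentially small at a measure with the wrong weights. If $\sigma>0$, it detects the error, but any inequality $\int|\nabla\frac{\delta F_V}{\delta\mu}|^2d\mu\ge\lambda F_V(\mu)$ valid for these mixtures has $\lambda=O(R^Ce^{-R^2/2})$, as for KL itself.

\section{Discussion}

Theorem~\ref{thm:main} explains the role of KL without reference to a family of divergences or to the normalising constant. Up to scale and continuous terms, it is the only singular functional whose gradient can be evaluated on particles at an algebraic rate. Theorem~\ref{thm:stein} shows that local access to an unnormalised target then forces the continuous term to be of Stein form. By Propositions~\ref{prop:convex} and~\ref{prop:modes}, the remaining freedom gives neither convexity beyond log-concave targets nor a useful gradient dominance constant for separated modes.

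Some methods fall outside our hypotheses. Definition~\ref{def:pc} does not cover schemes based on density estimates with vanishing bandwidth \citep{ccp}, whose accuracy in evaluating the gradient depends on the smoothness of $\mu$. We assume that $F$ is finite on compactly supported densities, which excludes $\KL(\pi|\mu)$. Theorem~\ref{thm:stein} does not allow evaluations of $V$ away from the particles, or coefficients growing like the ratios $e^{V(x_1)-V(x_2)}$. We have also not treated the Fisher--Rao and Wasserstein--Fisher--Rao metrics.

\appendix

\section{Functionals invariant under shears}\label{app:shears}

Let $H:\cD\to\R$ be continuous under smooth convergence and invariant under the flows of the fields~\eqref{eq:shear}, for every direction $e$. We show that $H$ is constant.

Let $\mathfrak g$ be the set of smooth vector fields $\xi$ such that, for each $\mu\in\cD$, the map $t\mapsto H(e^{t\xi}\mu)$ is constant near $t=0$. This map is then constant for as long as the flow exists on the support of $\mu$. Flows depend continuously on the field, so $\mathfrak g$ is closed under limits in $C^\infty_{\rm loc}$. It is also a vector space, since for small $t$ the products $(e^{t\xi/m}e^{t\xi'/m})^m$ converge to $e^{t(\xi+\xi')}$, with all derivatives, near the support of $\mu$.

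Let $u,e$ be orthonormal and let $h:\R\to\R$ be smooth. The fields $h(u\cdot x)e$ and $(e\cdot x)h'(u\cdot x)e$ have the form~\eqref{eq:shear}. Put $u_\theta=u\cos\theta+e\sin\theta$ and $e_\theta=e\cos\theta-u\sin\theta$. Then $\mathfrak g$ contains
\[
\frac d{d\theta}\Big|_{\theta=0}h(u_\theta\cdot x)e_\theta=(e\cdot x)h'(u\cdot x)e-h(u\cdot x)u,
\]
and hence $h(u\cdot x)u$. So it contains $h(u\cdot x)w$ for every $w\in\R^d$. Powers of linear forms span the polynomials, which are dense in $C^\infty_{\rm loc}$. Thus $\mathfrak g$ contains every smooth field. By piecewise constant approximation in time, $H$ is also invariant under flows of smooth, compactly supported, time-dependent fields.

Given $\mu,\nu\in\cD$, choose a smooth compactly supported field $w$ with $\nabla\cdot w=\mu-\nu$; this is possible since $\mu-\nu$ has integral zero. Choose $\rho\in\cD$ positive on the support of $w$. For $0<\varepsilon<1$, the densities
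\[
\rho_t=(1-\varepsilon)\big((1-t)\mu+t\nu\big)+\varepsilon\rho
\]
solve the continuity equation for the smooth compactly supported field $(1-\varepsilon)w/\rho_t$. Hence $H(\rho_0)=H(\rho_1)$. Letting $\varepsilon\to0$ gives $H(\mu)=H(\nu)$.

\section{Existence of a local primitive}\label{app:primitive}

Let $\Omega$ be an $\R^{nd}$-valued local function of $r$-jets such that $\Omega[V]$ is a gradient for every $V\in\cV$. We construct a local function $\kappa$ with $\Omega[V]=\nabla(\kappa[V])$.

The curl of $\Omega[V]$ is given by local functions, which must vanish identically. Hence, for any $U=(U_1,\dots,U_n)$ with $U_i\in C_c^\infty(\R^d)$, the field
\[
\Omega[U](x)=\Omega(jU_1(x_1),\dots,jU_n(x_n))
\]
is also a gradient on $\R^{nd}$. Fix a primitive $g_0$ of $\Omega[0]$. For large $R$ we have $\Omega[U]=\Omega[0]$ on $\{x:\min_i|x_i|>R\}$, and this set is connected because $d\ge2$. Let $g_U$ be the primitive of $\Omega[U]$ which equals $g_0$ there. For every unit vector $e$, with $\mathbf e=(e,\dots,e)$,
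\begin{equation}\label{eq:ray}
g_U(x)=g_0(x)-\int_0^\infty(\Omega[U]-\Omega[0])(x+t\mathbf e)\cdot\mathbf e\,dt .
\end{equation}

Suppose that $U_i$ and $U_i'$ have the same $r$-jet at $x_i$ for each $i$. Take a smooth $\theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and set
\[
U_i^\varepsilon(y)=U_i(y)+\theta\big(e\cdot(x_i-y)/\varepsilon\big)\big(U_i'(y)-U_i(y)\big).
\]
Near the ray $\{x_i+te:t\ge0\}$ we have $U_i^\varepsilon=U_i$, so $g_{U^\varepsilon}(x)=g_U(x)$. At $x_i-te$, the $r$-jet of $U_i^\varepsilon$ equals that of $U_i'$ when $t>2\varepsilon$. By Taylor's formula it is bounded uniformly in $\varepsilon\le1$ when $0\le t\le2\varepsilon$. Formula~\eqref{eq:ray} with $-e$ gives $g_{U^\varepsilon}(x)\to g_{U'}(x)$. Hence $g_U(x)=g_{U'}(x)$, and we can write
\[
g_U(x)=\kappa(jU_1(x_1),\dots,jU_n(x_n)).
\]

To evaluate $\kappa(z_1,\dots,z_n)$, take $U_i$ to be the Taylor polynomial given by $z_i$ multiplied by $\chi(\cdot-x_i)$, where $\chi$ is a fixed cut-off supported in the unit ball and equal to $1$ near the origin. The integral in~\eqref{eq:ray} then runs over $[0,1]$. This shows that $\kappa$ is smooth, and polynomially bounded together with each of its derivatives. Finally, given $V\in\cV$, taking every $U_i$ equal to $V$ on an arbitrarily large ball gives $\nabla(\kappa[V])=\Omega[V]$.

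\end{document}
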